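\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathsf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Jumps of the maximum likelihood drift estimator]{Jumps of the maximum likelihood drift estimator\\ for Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

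\begin{abstract}
In the model $X_t=\theta t+B_t$, $t\in[0,T]$, let $B$ be a centered mean-square continuous Gaussian process with stationary increments and $\var B_t=o(t^2)$ at infinity. We find how many jumps the variance of the maximum likelihood estimator of $\theta$ can have as a function of $T$, for two classes of noises.
Suppose first that the covariance has a locally integrable mixed derivative, that the integral equation for the likelihood is solvable in $L_2$ for every $T$, and that $\var B_t=O(t^{2H})$ at zero, $\frac12<H<1$. Then the variance is absolutely continuous apart from $n$ jumps, where $2^n(2H-1)<1$, and every such $n$ occurs.
For noises with an independent fractional Brownian component we obtain an integral test. In the case of a Wiener component it shows that the bound $\var B_t=O(t\log^\gamma(1/t))$ at zero forces absolute continuity if and only if $\gamma\le2$.
\end{abstract}

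\maketitle

\section{Introduction}

Consider the observations
\[
X_t=\theta t+B_t,\qquad t\in[0,T],
\]
with unknown $\theta\in\R$. Throughout the paper, a \emph{noise} $B$ is a centered mean-square continuous Gaussian process with stationary increments such that $B_0=0$ and $\sigma^2(t):=\ME B_t^2=o(t^2)$ as $t\to\infty$.

\citet{MRS17} constructed the maximum likelihood estimator $\hat\theta_T$ under two assumptions, recalled in Section~\ref{sec:kernel}. The covariance must have a locally integrable mixed derivative $K(t-s)$, and the equation $\int_0^TK(t-s)h_T(s)\,ds=1$ must be solvable in $L_2[0,T]$ for every $T$. They proved that $T\mapsto\hat\theta_T$ has independent increments and used this to obtain strong consistency. The law of this process is determined by the Fisher information $I(T)=1/\var\hat\theta_T$. We ask whether their result can be strengthened to continuity of the process, or to absolute continuity of $I$. A jump of $I$ at $T$ means that an arbitrarily short extension of the observations beyond $T$ lowers the variance by a fixed amount.

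For fractional Brownian motion $I(T)=cT^{2-2H}$, see \citet{NVV}. For mixed fractional Brownian motion, absolute continuity of $I$ is part of the innovation representation of \citet{CCK}. The integral equation for the sum of two fractional Brownian motions is studied in \citet{MRS18} and \citet{MRY}. In general, $I$ is the mass function of a Krein string, and it is classical that it can be singular if the spectral measure is unrestricted \citep{DM}. The closest earlier result is due to \citet{Bes18}. In our terms, it says that $I$ is absolutely continuous if the covariance operator of $dB$ is bounded and boundedly invertible in $L_2[0,T]$; see also \citet{Bes19} and \citet{MP}. That hypothesis forces $\sigma^2(t)\asymp t$ at zero and excludes the compact operators of \citet{MRS17}.

We give sharp answers for two classes of noises. Under the two assumptions above and the bound $\sigma^2(t)=O(t^{2H})$ at zero, $\frac12<H<1$, the function $I$ is absolutely continuous apart from $n$ jumps, where
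\[
2^n(2H-1)<1 .
\]
Conversely, every such $n$ occurs, with arbitrary positions and sizes of the jumps. Thus one jump becomes possible for $H<\frac34$, two for $H<\frac58$, three for $H<\frac9{16}$, and so on. In particular, under the two assumptions, $K\in L_p$ near zero guarantees continuity of the estimator if and only if $p\ge2$.

In the second class, $B=B^H+Y$, where $B^H$ is a fractional Brownian motion, $0<H<1$, and $Y$ is any independent noise. Here $n$ jumps are possible only if
\[
\int_0^1\left(\frac{t^{H}}{\sigma(t)}\right)^{1/n}\frac{dt}{t}<\infty,
\]
and a singular continuous part requires this for all $n$. The test for $n$ jumps is exact for slowly varying majorants of $\sigma(t)/t^H$. For $H=\frac12$ it extends absolute continuity from $\sigma^2(t)=O(t)$ to $\sigma^2(t)=O(t\log^2(1/t))$, and the exponent $2$ cannot be increased.

Both bounds come from one monotone quantity, which is a version of the entropy function of \citet{BD20}. The idea of using this entropy at all small scales is taken from \citet{Bes19}. We know of no earlier bound on the number of jumps in either class.

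Section~\ref{sec:prelim} relates the information to a canonical system and prepares the tools. The two classes of noises are treated in Sections~\ref{sec:kernel} and~\ref{sec:mixed}.

\section{Fisher information and the canonical system}\label{sec:prelim}

\subsection{Information and the estimator process}
Put $\hat f(z)=\int e^{izt}f(t)\,dt$. The spectral measure of $B$ is the even measure $\mu$ with $\int(1+\lambda^2)^{-1}d\mu<\infty$ such that
\begin{equation}\label{eq:spec}
\ME\Bigl|\int f\,dB\Bigr|^2=\frac1{2\pi}\int_\R|\hat f|^2\,d\mu
\end{equation}
for step functions $f$. Since $\sigma^2(t)/t^2\to\mu\{0\}/(2\pi)$ as $t\to\infty$, noises correspond exactly to such measures without an atom at zero. Define
\begin{equation}\label{eq:I}
I(T)=\sup\Bigl\{\Bigl(\int f\,dt\Bigr)^2:\ f\text{ is a step function on }[0,T],\ \ME\Bigl(\int f\,dB\Bigr)^2\le1\Bigr\}.
\end{equation}
We only deal with noises for which $I(T)<\infty$ for all $T$. Then the closed linear span of $\{B_t,\,t\le T\}$ contains a unique $\xi_T$ with $\ME\xi_TB_t=t$ for $t\le T$, and $\ME\xi_T^2=I(T)$. By the Cameron--Martin theorem, $I(T)$ is the Fisher information and $\hat\theta_T=\theta+\xi_T/I(T)$.

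Since $\ME\xi_S\xi_T=I(S)$ for $S\le T$, the process $\{\hat\theta_T-\theta,\,T>0\}$ is distributed as $\{W_{1/I(T)},\,T>0\}$, where $W$ is a Wiener process. It has a continuous modification if $I$ is continuous, and it has a nondegenerate Gaussian jump at each jump of $I$.

\subsection{Representation of the information}
Let $w,w^*\ge0$ be locally integrable on $[0,\infty)$. Assume that $w+w^*>0$ a.e., $\int_0^\infty(w+w^*)=\infty$, $\int_0^\infty w^*>0$, and $\int_0^rw>0$ for all $r>0$. Consider the canonical system
\begin{equation}\label{eq:sys}
u'(r)=-z\,w^*(r)v(r),\qquad v'(r)=z\,w(r)u(r).
\end{equation}
Its transfer matrices have determinant one. Let $(U,V)$ be the solution with the initial value $(1,0)$; the function $U$ is even in $z$, and $V$ is odd. Put
\[
\tau(r)=\int_0^r\sqrt{ww^*},\qquad r(t)=\min\{r:\tau(r)=t\},
\]
and write $U_t(z)$, $V_t(z)$ for the values at $r(t)$.

We use the following classical results of Krein and de Branges. For (i), see \citet[Section~1 and Lemmas 2.2, 2.3]{BD20}. For (ii), see \citet[Chapter~6]{DM} or \citet[Sections 2.1, 2.2]{BD23}.

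\begin{prop}\label{pr:krein}
\begin{enumerate}[(i)]
\item For $\im z>0$, the system \eqref{eq:sys} has a nonzero solution with $\int_0^\infty(w|u|^2+w^*|v|^2)<\infty$, unique up to a factor. It defines the Weyl function
\[
q(z):=\frac{u(0)}{v(0)}=\frac1\pi\int_\R\frac{z\,d\mu(\lambda)}{\lambda^2-z^2},
\]
where $\mu\neq0$ is even and $\int(1+\lambda^2)^{-1}d\mu<\infty$. Every such $\mu$ arises in this way.
\item Let $Z_t$ be the closure in $L_2(\mu)$ of the functions $\hat f$, where $f$ is a step function on $[-t,t]$. If $t>\tau(\infty)$, then $Z_t=L_2(\mu)$. If $0<t<\tau(\infty)$, then the evaluations $\hat f\mapsto\hat f(z)$ extend continuously to $Z_t$. They make $Z_t$ a Hilbert space of entire functions of exponential type at most $t$, with the reproducing kernel
\[
k_t(z,\zeta)=\frac{V_t(z)U_t(\bar\zeta)-U_t(z)V_t(\bar\zeta)}{\pi(z-\bar\zeta)}.
\]
\end{enumerate}
\end{prop}

Take the system that corresponds to the spectral measure of $B$. By \eqref{eq:spec}, $I(2t)/(2\pi)$ is the squared norm of the functional $\hat f\mapsto\hat f(0)$ on $Z_t$. If $\tau(\infty)$ were finite, then $I$ would be eventually constant, contrary to $I(T)\ge T^2/\sigma^2(T)\to\infty$. Hence $\tau(\infty)=\infty$.

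Let $m$ and $m^*$ be the images of $w\,dr$ and $w^*dr$ under $\tau$. They are locally finite measures on $[0,\infty)$. Since $k_t(z,0)=V_t(z)/(\pi z)$, we get
\begin{equation}\label{eq:Im}
I(2t)=2\pi k_t(0,0)=2m[0,t).
\end{equation}
So we have to study the singular part $m_s$ of $m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
m(A)\,m^*(A)\ge|A|^2\quad\text{for every bounded interval }A.
\end{equation}

\subsection{Auxiliary inequalities}
For $\delta>0$ put $a(r)=U(r,i/\delta)$ and $b(r)=-iV(r,i/\delta)$. Then $\delta a'=w^*b$ and $\delta b'=wa$, so $a$ and $b$ are nondecreasing and positive for $r>0$. Their values $a_t,b_t$ at $r(t)$ satisfy
\begin{equation}\label{eq:ab}
a_t\ge a_s+\delta^{-1}m^*[s,t)\,b_s,\qquad b_t\ge b_s+\delta^{-1}m[s,t)\,a_s,\qquad s<t.
\end{equation}
Our main tool is the quantity
\begin{equation}\label{eq:P}
P_t=P_t(\delta)=e^{-2t/\delta}a_tb_t=\pi\delta^{-1}e^{-2t/\delta}k_t(i/\delta,i/\delta).
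\end{equation}

\begin{lemma}\label{lem:P}
\begin{enumerate}[(i)]
\item $P_t$ is nondecreasing in $t$, and $P_t\ge\delta/(2e\sigma^2(\delta))$ for $t\ge\delta/2$.
\item If $\tau(r)=t\ge\delta$, then
\[
\frac{b(r)}{a(r)}\le\frac{2m[t-\delta,t]}{\delta},\qquad \frac{a(r)}{b(r)}\le\frac{2m^*[t-\delta,t]}{\delta}.
\]
\item If $\delta\le t'<t''$, then
\[
\log\frac{P_{t''}}{P_{t'}}\ge\int_{[t',t'')}\frac{m_s(dt)}{2m[t-\delta,t]}.
\]
\item Let $t>2\delta$, $A_-=[t-2\delta,t-\delta)$, $A=[t-\delta,t+\delta)$, $A_+=[t+\delta,t+2\delta)$. Then
\[
\frac{P_{t+2\delta}}{P_{t-2\delta}}\ge\frac{4e^{-8}\,m(A)^2}{m(A_-)\,m(A_+)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\begin{equation}\label{eq:der}
\delta\bigl(\log(ab)-2\tau/\delta\bigr)'=w^*\frac ba+w\frac ab-2\sqrt{ww^*}\ge0.
\end{equation}
For $f=\ind_{[-\delta/2,\delta/2]}$ we have $\hat f(i/\delta)\ge\delta$ and $\int|\hat f|^2d\mu=2\pi\sigma^2(\delta)$. Hence $k_{\delta/2}(i/\delta,i/\delta)\ge\delta^2/(2\pi\sigma^2(\delta))$, which gives the lower bound.

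(ii) By monotonicity, $b(r)\le b_{t-\delta}+\delta^{-1}m[t-\delta,t]\,a(r)$. By \eqref{eq:ab} and \eqref{eq:CS}, $a(r)\ge\delta\, b_{t-\delta}/m[t-\delta,t)$. This proves the first inequality, and the second one is symmetric.

(iii) The measure $m_s$ is the restriction of $m$ to a Borel set $N$ of Lebesgue measure zero. Since $\int_{\tau^{-1}N}\tau'\,dr=|N|=0$, we have $ww^*=0$ a.e.\ on $\tau^{-1}N$. By (ii), the expression \eqref{eq:der} is at least $\delta w/(2m[\tau-\delta,\tau])$ there. Now integrate over $[r(t'),r(t''))$.

(iv) By \eqref{eq:ab} and \eqref{eq:CS},
\[
a_{t-\delta}^2\ge\frac{4\delta\,a_{t-2\delta}b_{t-2\delta}}{m(A_-)},\qquad
b_{t+\delta}\ge\frac{m(A)\,a_{t-\delta}}{\delta},\qquad
a_{t+2\delta}b_{t+2\delta}\ge\frac{\delta\, b_{t+\delta}^2}{m(A_+)}.
\]
Combining these inequalities gives the claim.
\end{proof}

\subsection{Construction of a noise with given information}\label{sec:constr}
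Let $\nu$ be a finite measure on a compact set $E\subset(0,\infty)$ of Lebesgue measure zero. Let $\rho>0$ be such that $\rho$ and $1/\rho$ are locally integrable on $[0,\infty)$. Take for $\tau$ the continuous nondecreasing inverse of $t\mapsto t+\nu[0,t]$. Put $(w,w^*)=(\rho(\tau),1/\rho(\tau))$ where $\tau\notin E$, and $(w,w^*)=(1,0)$ where $\tau\in E$. Then $\tau(r)=\int_0^r\sqrt{ww^*}$, and
\begin{equation}\label{eq:constr}
m=\rho\,dt+\nu,\qquad m^*=dt/\rho,\qquad I(T)=2\int_0^{T/2}\rho\,dt+2\nu[0,T/2).
\end{equation}
Outside $E$ the system reads $u'=-zv/\rho$, $v'=z\rho u$ in the variable $t$. Crossing an atom at $t$ adds $z\nu\{t\}u$ to $v$ and does not change $u$.

The case $\nu=0$, $\rho(t)=t^{-\gamma}$, $|\gamma|<1$, corresponds to fractional Brownian motion, cf.\ \citet{DZZ}. By scaling, its Weyl function is $q_\gamma(z)=ic(-iz)^{-\gamma}$ with $c>0$. Denote by $\Phi_\gamma(t,z)$ its transfer matrix from $0$ to $t$. With $\omega=(1+\gamma)/2$, the columns of $\Phi_\gamma$ are constant multiples of
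\[
(zt)^\omega\begin{pmatrix}J_{-\omega}(zt)\\ t^{-\gamma}J_{1-\omega}(zt)\end{pmatrix}
\quad\text{and}\quad
z^{-\gamma}(zt)^\omega\begin{pmatrix}-J_{\omega}(zt)\\ t^{-\gamma}J_{\omega-1}(zt)\end{pmatrix}.
\]
Let $\Lambda(y)=\diag(y^{1/2},y^{-1/2})$ and $R(\varphi)=\left(\begin{smallmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{smallmatrix}\right)$. Fix $t>0$ and let $z=\lambda$ or $z=\lambda+i$, $\lambda\to+\infty$. The standard asymptotic formula
\[
J_\omega(y)=\sqrt{2/(\pi y)}\,\bigl(\cos(y-\pi\omega/2-\pi/4)+O(1/y)\bigr)
\]
gives
\begin{equation}\label{eq:bessel}
\Phi_\gamma(t,z)=\Lambda\bigl(1/\rho(t)\bigr)\bigl(R(zt)Q+O(1/\lambda)\bigr)\Lambda(\lambda^\gamma),
\end{equation}
where $Q$ is a constant real matrix with determinant one. The same formula, with another $Q$, holds for $\rho(t)=ct^{-\gamma}$.

\begin{lemma}\label{lem:constr}
Suppose that $\rho(t)=(t-t_\circ)^{-\gamma}$ for $t\ge t_*$, where $|\gamma|<1$ and $t_*>\max(t_\circ,\max E)$. Then $\mu$ is absolutely continuous, with the positive density
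\begin{equation}\label{eq:dens}
\mu'(\lambda)=\frac{c|\lambda|^{-\gamma}}{|U_{t_*}(\lambda)v_*-V_{t_*}(\lambda)u_*|^2},\qquad
\binom{u_*}{v_*}=\Phi_\gamma(t_*-t_\circ,\lambda)\binom{q_\gamma(\lambda)}{1}.
\end{equation}
The corresponding noise satisfies $\sigma^2(\delta)\le5\int_0^\delta dt/\rho(t)$.
\end{lemma}

\begin{proof}
For $t\ge t_*$, the solution $(u,v)$ of Proposition~\ref{pr:krein}(i) equals $\Phi_\gamma(t-t_\circ,z)(q_\gamma(z),1)^\top$. Hence it extends continuously to real $z=\lambda\ne0$. For such $z$, both $\im(u\bar v)$ and $Uv-Vu$ are constant in $r$. The first equals $\im q_\gamma(\lambda)=c|\lambda|^{-\gamma}>0$. The second equals $v(0)$, which is therefore nonzero. The Stieltjes inversion formula gives \eqref{eq:dens} on $\R\setminus\{0\}$. There is no atom at zero, because $I(T)\mu\{0\}\le2\pi$ by \eqref{eq:I}, while $I(T)\to\infty$ by \eqref{eq:constr}.

The bound for $\sigma^2$ is a standard estimate of I.~S.~Kac type. Let $z=i/\delta$ and $v(0)=1$. At every $r$ the ratio $u/v$ is the Weyl function of the shifted system, so $u/(iv)>0$. It follows that $\tilde u=u/i$ and $v$ are positive, with $\delta\tilde u'=-w^*v$ and $\delta v'=-w\tilde u$. Hence
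\[
\tilde u(0)\le\tilde u(r(\delta))+\delta^{-1}m^*[0,\delta),\qquad 1\ge\delta^{-1}m[0,\delta)\,\tilde u(r(\delta)).
\]
By \eqref{eq:CS}, $\tilde u(0)\le2m^*[0,\delta)/\delta$. Finally,
\[
\sigma^2(\delta)=\frac1{2\pi}\int\frac{4\sin^2(\lambda\delta/2)}{\lambda^2}\,d\mu\le\frac5{2\pi}\int\frac{d\mu}{\lambda^2+\delta^{-2}}=\frac52\,\delta\,\tilde u(0).\qedhere
\]
\end{proof}

\section{Noise with an integrable kernel}\label{sec:kernel}

\subsection{Number of jumps}
Here are the assumptions of \citet{MRS17}.

\begin{assumption}\label{A1}
There is an even locally integrable function $K$ such that $\ME B_tB_s=\int_0^t\int_0^sK(x-y)\,dx\,dy$.
\end{assumption}

\begin{assumption}\label{A2}
For each $T>0$, some $h_T\in L_2[0,T]$ solves the equation $\int_0^TK(t-s)h_T(s)\,ds=1$ a.e.\ on $[0,T]$.
\end{assumption}

Under these assumptions $\xi_T=\int_0^Th_T\,dB$ and $I(T)=\int_0^Th_T\,dt<\infty$. We first express Assumption~\ref{A2} through the canonical system.

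\begin{lemma}\label{lem:A2}
Let Assumption~\ref{A1} hold and let $I$ be finite. Then Assumption~\ref{A2} holds if and only if $V_t(\lambda)/\lambda\in L_2(\R)$ for every $t>0$. In this case, for every $t>0$,
\begin{equation}\label{eq:bsmall}
e^{-2t/\delta}b_t^2=o(1/\delta),\qquad\delta\to0.
\end{equation}
\end{lemma}

\begin{proof}
Shift $[0,T]$ to $[-t,t]$, where $T=2t$. The operator $\Gamma$ with the kernel $K(x-y)$ is bounded in $L_2[-t,t]$. Approximating by step functions in \eqref{eq:spec}, we see that $\hat f\in Z_t$ and $2\pi\langle f,\Gamma h\rangle=\langle\hat f,\hat h\rangle_{L_2(\mu)}$ for all $f,h\in L_2[-t,t]$. Therefore $\Gamma h=1$ if and only if $\hat h(z)=2\pi k_t(z,0)=2V_t(z)/z$. The first claim now follows from the Paley--Wiener theorem. At $z=i/\delta$ we obtain
\[
2\delta e^{-t/\delta}b_t=\int_0^{2t}h(s-t)e^{-s/\delta}\,ds.
\]
For any $\eta\in(0,2t)$, the absolute value of the right-hand side is at most $\delta^{1/2}\|h\|_{L_2[-t,\eta-t]}+O(e^{-\eta/\delta})$. So it is $o(\delta^{1/2})$.
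\end{proof}

\begin{theorem}\label{th:count}
Let a noise satisfy Assumptions~\ref{A1} and~\ref{A2}, and let $\sigma^2(t)=O(t^{2H})$ as $t\to0$, where $\frac12<H<1$. Then
\begin{equation}\label{eq:form}
I(T)=I_0(T)+\sum_{j=1}^n\Delta_j\ind_{\{T>T_j\}},
\end{equation}
where $I_0$ is locally absolutely continuous on $[0,\infty)$, $I_0(0)=0$, $0<T_1<\dots<T_n$, $\Delta_j>0$, and the integer $n\ge0$ satisfies $2^n(2H-1)<1$.
\end{theorem}

\begin{proof}
Put $\alpha=2H-1$. All asymptotic relations below refer to $\delta\to0$ with fixed $t$.

For almost every $t$ we have $m^*[t-\delta,t]=O(\delta)$, and then $a_t=O(b_t)$ by Lemma~\ref{lem:P}(ii). For these $t$, \eqref{eq:bsmall} gives $P_t=o(1/\delta)$. By Lemma~\ref{lem:P}(i), we conclude that for every $t>0$ and small $\delta$,
\begin{equation}\label{eq:two}
c\delta^{-\alpha}\le P_t=o(1/\delta).
\end{equation}

Suppose that $m\{t\}>0$ for some $t\ge0$. By \eqref{eq:ab}, $b_{t+\delta}\ge m\{t\}a_t/\delta$. As in the proof of Lemma~\ref{lem:P}(iv), $a_{t+2\delta}b_{t+2\delta}\ge\delta b_{t+\delta}^2/m(A_+)$. Since $m(A_+)$ is bounded,
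\[
P_{t+2\delta}\ge c\,\delta^{-1}e^{-2t/\delta}a_t^2 .
\]
For $t=0$ we have $a_0=1$, so $P_1\ge c/\delta$, contrary to \eqref{eq:two}. Thus $m\{0\}=0$. For $t>0$ and small $\delta$, \eqref{eq:bsmall} yields
\[
P_{t+2\delta}\ge\frac{c\,P_t^2}{\delta e^{-2t/\delta}b_t^2}\ge P_t^2 .
\]
So $P$ is at least squared at each atom. If $m$ has $n$ atoms in $(0,t)$, then $P_t\ge(c\delta^{-\alpha})^{2^n}$ for small $\delta$, and \eqref{eq:two} gives $2^n\alpha<1$.

It remains to exclude a singular continuous part $m_{sc}$. By \eqref{eq:ab}, $b_t^2\ge\delta^{-1}m[t-\delta,t)\,a_{t-\delta}b_{t-\delta}$. Hence, by \eqref{eq:bsmall} and Lemma~\ref{lem:P}(i),
\[
m[t-\delta,t)\le\frac{e^2\,\delta e^{-2t/\delta}b_t^2}{P_{t-\delta}}=o(\delta^\alpha)\quad\text{for every }t>0.
\]
Thus $\delta^\alpha/m[t-\delta,t]\to\infty$ for $m_{sc}$-almost every $t$. On the other hand, for $0<t'<t''$, Lemma~\ref{lem:P}(iii) and \eqref{eq:two} show that
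\[
\int_{[t',t'')}\frac{\delta^\alpha\,m_{sc}(dt)}{m[t-\delta,t]}\le2\delta^\alpha\log\frac{P_{t''}}{P_{t'}}\to0.
\]
By Fatou's lemma, $m_{sc}=0$. Now apply \eqref{eq:Im}.
\end{proof}

\subsection{Examples}
The bound of Theorem~\ref{th:count} is attained by noises that also satisfy the nondegeneracy and consistency conditions of \citet{MRS17}.

\begin{theorem}\label{th:ex}
Let $n\ge1$, $0<2^n(2H-1)<1$ and $0<T_1<\dots<T_n$. There is a locally absolutely continuous function $I_0$ such that, for any $\Delta_1,\dots,\Delta_n>0$, the function \eqref{eq:form} is the information of a noise with the following properties:
\begin{enumerate}[(i)]
\item $\sigma^2(t)\asymp t^{2H}$ as $t\to0$;
\item the finite-dimensional distributions of $\{B_t,\,t>0\}$ are nonsingular, and $\ME(B_{N+1}-B_N)B_1\to0$ as $N\to\infty$;
\item Assumption~\ref{A1} holds, and $K$ is locally in $L_p$ for $1\le p<1/(2-2H)$;
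\item Assumption~\ref{A2} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha_0=\gamma_0=2H-1$ and, for $j=1,\dots,n$,
\[
\alpha_j=2\alpha_{j-1}+2\varepsilon,\qquad\beta_j=1-\alpha_{j-1}-\varepsilon,\qquad\gamma_j=1-\varepsilon.
\]
Since $2^n\alpha_0<1$, we can choose $\varepsilon>0$ so that $\alpha_n<1$. Then all these exponents lie in $(0,1)$.

Let $t_0=0$ and $t_j=T_j/2$. Set $\rho(t)=(t-t_{j-1})^{-\gamma_{j-1}}$ on the left half of $(t_{j-1},t_j)$ and $\rho(t)=c_j(t_j-t)^{-\beta_j}$ on the right half, where $c_j$ makes $\rho$ continuous at the midpoint. Set $\rho(t)=(t-t_n)^{-\gamma_n}$ for $t>t_n$. Let $\nu$ have the mass $\Delta_j/2$ at $t_j$, $1\le j\le n$. The construction of Section~\ref{sec:constr} gives a noise with the information \eqref{eq:form}, where $I_0(T)=2\int_0^{T/2}\rho\,dt$.

The upper bound in (i) follows from Lemma~\ref{lem:constr}, and the lower one from $\sigma^2(T)\ge T^2/I(T)$. Property (ii) follows from the existence of a positive spectral density and the Riemann--Lebesgue lemma.

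For (iii) and (iv) we need the transfer matrices. Let $z=\lambda$ or $z=\lambda+i$, $\lambda\to+\infty$. The substitution $(t,u,v)\mapsto(-t,u,-v)$ preserves the form of the system. Hence, by \eqref{eq:bessel}, the transfer matrix from a point $t$ of the right half of $(t_{j-1},t_j)$ to $t_j-$ is
\begin{equation}\label{eq:rev}
\Lambda(\lambda^{-\beta_j})\bigl(Q_j'R(z(t_j-t))+O(1/\lambda)\bigr)\Lambda(\rho(t)).
\end{equation}
The transfer matrix across the whole open interval $(t_{j-1},t_j)$ is therefore
\begin{equation}\label{eq:block}
\Lambda(\lambda^{-\beta_j})\,\Pi\,\Lambda(\lambda^{\gamma_{j-1}}),\qquad \Pi=Q_j'R\bigl(z(t_j-t_{j-1})\bigr)Q_j+O(1/\lambda).
\end{equation}
Here $Q_j,Q_j'$ are constant real matrices with determinant one. Their rows and columns are nonzero real vectors, so every entry of $\Pi$ has the form
\begin{equation}\label{eq:entry}
c\cos\bigl(z(t_j-t_{j-1})+\varphi\bigr)+O(1/\lambda),\qquad c>0,\ \varphi\in\R.
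\end{equation}

\emph{Proof of} (iii). Let $z=\lambda+i$. Denote by $\mathcal S$ the algebra of functions that have, as $\lambda\to+\infty$, a finite expansion
\[
f_0(\lambda)+\sum_{k=1}^N\lambda^{-\eta_k}f_k(\lambda)+O(1/\lambda),\qquad\eta_k>0,
\]
where each $f_k$ is a series $\sum_lc_le^{iy_l\lambda}$ with $y_l\in\R$ and $\sum_l|c_l|<\infty$. Call such a function \emph{regular} if $f_0$ is smooth, periodic and has no zeros. Then $1/f_0$ has an absolutely convergent Fourier series, and a truncated geometric series shows that the reciprocal of a regular function is regular. By \eqref{eq:entry}, the entries of $\Pi$ are regular, with a common period.

Let $\chi_j^-$ and $\chi_j$ be the values of $u/v$ just before and just after the atom at $t_j$, for the solution of Proposition~\ref{pr:krein}(i). Put $\chi_0=q(z)$. We show by downward induction that $\lambda^{\gamma_j}\chi_j$ is regular. This is true for $\chi_n=q_{\gamma_n}(z)$. If it is true for some $j\ge1$, then
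\[
\frac1{\lambda\chi_j^-}=\frac{\lambda^{\gamma_j-1}}{\lambda^{\gamma_j}\chi_j}-\frac{z\Delta_j}{2\lambda}
\]
is regular, with the leading term $-\Delta_j/2$. Hence $g=\lambda^{\beta_j}\chi_j^-$ belongs to $\mathcal S$ and has zero leading term. By \eqref{eq:block},
\[
\lambda^{\gamma_{j-1}}\chi_{j-1}=\frac{\Pi_{22}\,g-\Pi_{12}}{\Pi_{11}-\Pi_{21}\,g},
\]
which is regular. This completes the induction, and so $\lambda^{\alpha_0}q(\lambda+i)\in\mathcal S$.

Note that $q(-\lambda+i)=-\overline{q(\lambda+i)}$. Thus, up to a function from $L_2(\R)$, $q(\lambda+i)$ is a finite sum of terms $|\lambda|^{-\eta}\ind_{\{\pm\lambda>1\}}f(\lambda)$, where $\alpha_0\le\eta\le\frac12$ and $f$ is an absolutely convergent series as above. The inverse Fourier transform of $|\lambda|^{-\eta}\ind_{\{\pm\lambda>1\}}$ is a function bounded by $C\min(|t|^{\eta-1},|t|^{-1})$. It belongs to $L_p(\R)$ for $1<p<1/(1-\alpha_0)$. Multiplication by $f$ turns it into an absolutely convergent sum of its translates. Since $1/(1-\alpha_0)<2$, the inverse Fourier transform of $q(\lambda+i)$ is locally in $L_p$ for these $p$.

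Extend $\sigma^2$ by zero to $t<0$. From $\sigma^2(t)=\pi^{-1}\int(1-\cos\lambda t)\lambda^{-2}d\mu$, $t\ge0$, we get
\[
\int_0^\infty e^{izt}\sigma^2(t)\,dt=iq(z)/z^2,\qquad\im z>0.
\]
So the distribution $e^{-t}(\sigma^2)''$ has the Fourier transform $-iq(\lambda+i)$, and $(\sigma^2)''$ is locally in $L_p$ on the whole line. With $K(t)=\frac12(\sigma^2)''(|t|)$ we have $\sigma^2(t)=2\int_0^t(t-s)K(s)\,ds$. This is equivalent to the formula in Assumption~\ref{A1}.

\emph{Proof of} (iv). Let $z=\lambda$. We claim that just after $t_j$,
\begin{equation}\label{eq:growth}
\Lambda(\lambda^{\gamma_j})(U,V)^\top=O(\lambda^{\alpha_j/2}).
\end{equation}
This is clear for $j=0$. Assume it for $j-1$. The point $r(t_j)$ precedes the atom, so \eqref{eq:block} gives
\[
U_{t_j}=O\bigl(\lambda^{(\alpha_{j-1}-\beta_j)/2}\bigr),\qquad V_{t_j}=O\bigl(\lambda^{(\alpha_{j-1}+\beta_j)/2}\bigr)=O\bigl(\lambda^{(1-\varepsilon)/2}\bigr).
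\]
After the atom, $U$ is unchanged and $V=O(\lambda^{1+(\alpha_{j-1}-\beta_j)/2})$. Since $\gamma_j<1$ and $2+\alpha_{j-1}-\beta_j-\gamma_j=\alpha_j$, we obtain \eqref{eq:growth}.

By \eqref{eq:bessel}, \eqref{eq:rev} and \eqref{eq:growth}, $V_t=O(\lambda^{\alpha_n/2})$ for each fixed $t\notin\{t_1,\dots,t_n\}$. Together with the bound for $V_{t_j}$, this shows that $V_t(\lambda)/\lambda\in L_2(\R)$ for every $t>0$. Lemma~\ref{lem:A2} completes the proof.
\end{proof}

\begin{example}
Take $H=0.6$, $n=1$, $T_1=4$ and $\varepsilon=0.1$. Then $\rho(t)$ equals $t^{-0.2}$, $(2-t)^{-0.7}$ and $(t-2)^{-0.9}$ on $(0,1]$, $(1,2)$ and $(2,\infty)$, respectively. We get $\var\hat\theta_4=6/55$, whereas $\var\hat\theta_T<1/\Delta_1$ for all $T>4$. Here $\Delta_1$ may be arbitrarily large.
\end{example}

\begin{corollary}
Let $1<p<\infty$. If a noise satisfies Assumptions~\ref{A1} and~\ref{A2} and $K\in L_p[-1,1]$, then $I$ has the form \eqref{eq:form} with $2^n<p/(p-1)$. Every such $n$ occurs. In particular, jumps are possible in this class if and only if $p<2$.
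\end{corollary}

\begin{proof}
By H\"older's inequality, $\sigma^2(t)=O(t^{2-1/p})$, so Theorem~\ref{th:count} applies with $2H-1=1-1/p$. Conversely, choose $H$ with $1-1/p<2H-1<2^{-n}$. Use Theorem~\ref{th:ex} if $n\ge1$, and fractional Brownian motion if $n=0$.
\end{proof}

\begin{remark}
By Theorem~\ref{th:ex}, Assumptions~\ref{A1} and~\ref{A2} alone allow any finite number of jumps. We do not decide whether they allow infinitely many jumps or a singular continuous part.
\end{remark}

\section{Noise with a fractional Brownian component}\label{sec:mixed}

\subsection{Number of jumps}
In this section Assumptions~\ref{A1} and~\ref{A2} are dropped. Instead, let
\begin{equation}\label{eq:mixed}
B=B^H+Y,\qquad 0<H<1,
\end{equation}
where $B^H$ is a standard fractional Brownian motion and $Y$ is an independent noise. \citet{MRS17} consider the case where $H=\frac12$ and $Y$ satisfies Assumption~\ref{A1}. A noise has the form \eqref{eq:mixed} in law if and only if $\mu\ge c_H|\lambda|^{1-2H}d\lambda$, the right-hand side being the spectral measure of $B^H$. Comparison with $B^H$ gives $I(T)\le CT^{2-2H}$. Denote $\kappa(t)=\sigma^2(t)/t^{2H}$.

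\begin{theorem}\label{th:test}
Let \eqref{eq:mixed} hold, and suppose that for some integer $n\ge1$
\begin{equation}\label{eq:test}
\int_0^1\kappa(t)^{-1/(2n)}\,\frac{dt}t=\infty.
\end{equation}
Then $I$ is the sum of a locally absolutely continuous function and a step function with at most $n-1$ jumps.
\end{theorem}

The proof rests on the following local statement.

\begin{lemma}\label{lem:local}
Let $0<t'<t''$, $D=(t',t'')$ and $G(\delta)=P_{t''}(\delta)/P_{t'}(\delta)$. If $m$ has an atom in $D$, then $\int_0^1G(\delta)^{-1/2}\,d\delta/\delta<\infty$. If $m_s(D)>0$, then $\int_0^1G(\delta)^{-1}\,d\delta/\delta<\infty$.
\end{lemma}

\begin{proof}
Choose a compact set $F\subset D$ with $m_s(F)>0$; in the first case let it consist of the atom. Take $\delta_0<t'$ such that $[t-2\delta_0,t+2\delta_0]\subset D$ for all $t\in F$. Put
\[
S(\delta)=\int_\delta^{\delta_0}G(s)^{-1/2}\,\frac{ds}s.
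\]
Fix $t\in F$ and let $M(s)=m[t-s,t+s)$. For $s\le\delta_0$, Lemma~\ref{lem:P}(iv) with $\delta=s$ gives
\[
M(2s)-M(s)\ge2\sqrt{m(A_-)m(A_+)}\ge4e^{-4}G(s)^{-1/2}M(s).
\]
Since $G\ge1$, it follows that $\log M(2s)-\log M(s)\ge cG(s)^{-1/2}$ with an absolute constant $c>0$. Integrate this over $[\delta,\delta_0]$ against $ds/s$. The left-hand side gives at most $\log2\cdot\log(M(2\delta_0)/M(\delta))$. Hence
\begin{equation}\label{eq:decay}
m[t-\delta,t+\delta)\le m(D)e^{-cS(\delta)},\qquad t\in F,\ \delta\le\delta_0.
\end{equation}
If $t$ is an atom, then $S$ is bounded, which is the first claim.

In general, \eqref{eq:decay} and Lemma~\ref{lem:P}(iii) give
\[
\log G(\delta)\ge\frac{m_s(F)}{2m(D)}\,e^{cS(\delta)}\ge2c'S(\delta)
\]
with some $c'>0$. Therefore
\[
\int_0^{\delta_0}G^{-1}\,\frac{d\delta}\delta=\int_0^{\delta_0}G^{-1/2}|S'|\,d\delta\le\int_0^{\delta_0}e^{-c'S}|S'|\,d\delta\le\frac1{c'}.\qedhere
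\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Let $f$ be a step function on $[-t,t]$. In the upper half-plane, the function $g(z)=e^{itz}\hat f(z)(-iz)^{1/2-H}$ is bounded by $C_f|z|^{1/2-H}/(1+|z|)$, so it belongs to the Hardy space $H^2$. Hence
\[
e^{-2t/\delta}\delta^{2H-1}|\hat f(i/\delta)|^2=|g(i/\delta)|^2\le\frac\delta{4\pi}\int_\R|g|^2d\lambda\le\frac{\delta}{4\pi c_H}\int_\R|\hat f|^2d\mu.
\]
By \eqref{eq:P}, $P_t\le C\delta^{1-2H}$ for all $t$. Let $G_1,\dots,G_k$ be the ratios of Lemma~\ref{lem:local} for $k$ disjoint intervals. By Lemma~\ref{lem:P}(i),
\[
G_1(\delta)\cdots G_k(\delta)\le C\kappa(\delta)\quad\text{for small }\delta.
\]

If $m$ has $n$ atoms in $(0,\infty)$, enclose them in $n$ disjoint intervals. The inequality between the geometric and arithmetic means gives $\kappa^{-1/(2n)}\le C\sum_{j=1}^nG_j^{-1/2}$. If $m$ has a nonzero singular continuous part, choose $2n$ disjoint intervals of positive $m_s$-measure, bounded away from $0$ and $\infty$. Then $\kappa^{-1/(2n)}\le C\sum_{j=1}^{2n}G_j^{-1}$. In both cases Lemma~\ref{lem:local} contradicts \eqref{eq:test}. Finally, $m\{0\}=0$, because $I(0+)=0$.
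\end{proof}

\subsection{Examples}

\begin{theorem}\label{th:ex2}
Let $0<H<1$, and let $L$ be a positive function slowly varying at zero.
\begin{enumerate}[(i)]
\item Suppose that $\int_0L(t)^{-1/(2n)}\,dt/t$ converges at zero. Then for any $0<T_1<\dots<T_n$ there is a noise \eqref{eq:mixed} with $\kappa(t)=O(L(t))$, $t\to0$, whose information jumps at $T_1,\dots,T_n$.
\item Suppose that $L(t)/\log^k(1/t)\to\infty$ as $t\to0$ for every $k$. Then there is a noise \eqref{eq:mixed} with $\kappa(t)=O(L(t))$, $t\to0$, whose information is continuous but not absolutely continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the smooth variation theorem and Karamata's theorem \citep[Sections 1.8 and 1.5]{BGT}. By the first, we may assume that $L$ is smooth and positive on $(0,\infty)$ and that $t^kL^{(k)}(t)/L(t)\to0$ as $t\to0$, for $k=1,2$. By the second, $\int_0^sf\asymp sf(s)$ as $s\to0$ if $f$ varies regularly at zero with an index greater than $-1$.

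In case (i), put $\ell=L^{1/(2n)}$ and $E=\{T_1/2,\dots,T_n/2\}$, and let $\nu$ be the counting measure on $E$.

In case (ii), put $\ell(s)=\log^2(e+1/s)$ and
\[
E=\Bigl\{1+\sum_{j\ge1}\epsilon_jx_j:\ \epsilon_j\in\{0,1\}\Bigr\},
\]
and let $\nu$ be a continuous probability measure on this Cantor set. We choose the numbers $x_j\in(0,1)$ so small that $x_{j+1}\le x_j/3$, $\sum_j2^j/\log(1/x_j)<\infty$, and
\begin{equation}\label{eq:cantor}
L(1/\lambda)\ge(\log\lambda)^{6\cdot2^j}\quad\text{for }\lambda\ge x_j^{-1/3}.
\end{equation}
The set $E$ has measure zero. It has $2^{j-1}$ gaps of generation $j$, each of length at most $x_j$.

In both cases $\psi(s)=1/(s\ell(s))$ is integrable at zero, and $\ell(0+)=\infty$. Let $\alpha=2H-1$, $x_0=\frac14\min E$ and $t_*=\max E+2x_0$. Define
\[
\rho(t)=\begin{cases}
t^{-\alpha}/L(t),&0<t\le x_0,\\
\psi(\dist(t,E)),&\min E-x_0\le t\le\max E+x_0,\ t\notin E,\\
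t^{-\alpha},&t\ge t_*,
\end{cases}
\]
and interpolate so that $\rho$ is smooth and positive on $(0,\min E)$ and on $(\max E,\infty)$. Both $\rho$ and $1/\rho$ are locally integrable; in case (ii) this follows from $\sum_j2^j/\log(1/x_j)<\infty$.

By \eqref{eq:constr}, the resulting information has the required singular part. By Lemma~\ref{lem:constr}, $\sigma^2(t)=O(t^{2H}L(t))$. We will prove that
\begin{equation}\label{eq:goal}
|U_{t_*}(\lambda)|+|V_{t_*}(\lambda)|=O(\lambda^{\alpha/2}),\qquad\lambda\to+\infty.
\end{equation}
This is enough. Indeed, in \eqref{eq:dens} we have $(u_*,v_*)=O(\lambda^{-\alpha/2})$ as $\lambda\to+\infty$, by \eqref{eq:bessel}. As $\lambda\to0$, the quantities $U_{t_*}$, $V_{t_*}/\lambda$, $\lambda u_*$ and $v_*$ stay bounded. So the denominator in \eqref{eq:dens} is bounded, and $\mu'(\lambda)\ge c|\lambda|^{1-2H}$. After multiplication by a constant, the noise has the form \eqref{eq:mixed}.

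To prove \eqref{eq:goal}, we measure real solutions of the system with $z=\lambda$ in the norms $N_y=(yu^2+v^2/y)^{1/2}$, $y>0$. Note that $2|uv|\le N_y^2$. Let $d(t)=\dist(t,E\cup\{0\})$ and $g=\rho'/(2\rho)$. There is a constant $c_1$ such that $|g|\le c_1/(2d)$ and $|g'|\le c_1/d^2$ on $(0,t_*]\setminus E$, except at the midpoints of the gaps of $E$. Put $s_\lambda=c_1/\lambda$. We need three estimates, with constants independent of large $\lambda$.

(a) For constant $y$, the system gives $|(\log N_y)'|\le\lambda(yw^*+w/y)$. Hence, across an interval $A$, the norm $N_y$ changes by a factor of at most $\exp\{\lambda ym^*(A)+\lambda m(A)/y\}$.

(b) Across an interval where $\rho$ is smooth and $d\ge s_\lambda$, the quantity $N=N_{\rho(t)}$ changes by a bounded factor. This is the usual WKB estimate: we have
\[
\bigl(N^2-2guv/\lambda\bigr)'=-2g'uv/\lambda,
\]
where $|g|\le\lambda/2$ and $\int|g'|\,dt\le2\lambda$, and Gronwall's inequality applies.

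(c) Consider an interval of length $l\le s_\lambda$ adjacent to $E$, on which $\rho=\psi(s)$, where $s$ is the distance to the endpoint in $E$. Use the norm $N_\lambda$ at that endpoint, and $N_y$ with $y=\psi(s_\lambda)\asymp\lambda/\ell(1/\lambda)$ at the other one. Then the transfer matrix in either direction has norm at most $C\ell(1/\lambda)^{1/2}$.

Indeed, let $N_y=1$ at $s=l$, and put $\Psi(s)=\int_0^s1/\psi\le Cs/\psi(s)$. Integrating the system twice, we get
\[
|u(s)|\le|u(l)|+\lambda\Psi(l)|v(l)|+\lambda^2\int_s^l\Psi(x)\psi(x)|u(x)|\,dx.
\]
Here $\lambda\Psi(l)\le C/y$ and $\lambda^2\int_0^l\Psi\psi\le C$. By Gronwall's inequality, $|u|\le Cy^{-1/2}$. Consequently,
\[
|v(0)|\le y^{1/2}+C\lambda y^{-1/2}\int_0^l\psi\le C\lambda y^{-1/2}.
\]
So $N_\lambda\le C(\lambda/y)^{1/2}$ at $s=0$. In the coordinates where both norms are Euclidean, the matrix has determinant one. Hence its inverse has the same norm.

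Now follow the solution $(U,V)$ from $0$ to $t_*$. By (a) and Karamata's theorem, at the point $s_\lambda$ we have
\[
N_{\rho(s_\lambda)}\le C\rho(s_\lambda)^{1/2}\le C\lambda^{\alpha/2}L(1/\lambda)^{-1/2}.
\]
Remove from $[\min E,\max E]$ all gaps longer than $\lambda^{-3}$. Let $k(\lambda)$ be the number of remaining closed intervals, some of which may be points. On the gaps inside them, $1/\rho\le\lambda^{-2}$ for large $\lambda$. So their union has $m$-measure $O(1)$ and $m^*$-measure $O(\lambda^{-2})$. By (a), crossing all of them changes $N_\lambda$ by a bounded factor in total. Each of them is entered once and left once. By (b) and (c),
\[
|U_{t_*}|+|V_{t_*}|\le C\lambda^{\alpha/2}L(1/\lambda)^{-1/2}\bigl(C\ell(1/\lambda)\bigr)^{k(\lambda)}.
\]
In case (i), $k(\lambda)=n$ for large $\lambda$ and $\ell^n=L^{1/2}$, which gives \eqref{eq:goal}. In case (ii), $C\ell(1/\lambda)\le\log^3\lambda$ for large $\lambda$, and $k(\lambda)\le2^j$, where $j$ is the largest index with $x_j>\lambda^{-3}$. Now \eqref{eq:goal} follows from \eqref{eq:cantor}.
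\end{proof}

\begin{example}
Let $\gamma>0$, and consider the noises \eqref{eq:mixed} with $\sigma^2(t)=O(t^{2H}\log^\gamma(1/t))$ as $t\to0$. By Theorem~\ref{th:test}, their information has no singular continuous part and has fewer than $\gamma/2$ jumps. By Theorem~\ref{th:ex2} and its proof, every positive integer $n<\gamma/2$ occurs as the number of jumps. Thus the estimator has a continuous modification for every noise of this class if and only if $\gamma\le2$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Bessonov(2018)]{Bes18}
R.~V. Bessonov. Sampling measures, Muckenhoupt Hamiltonians, and triangular factorization. \emph{Int. Math. Res. Not.}, 2018. arXiv:1603.07533.

\bibitem[Bessonov(2019)]{Bes19}
R.~V. Bessonov. Wiener--Hopf operators admit triangular factorization. \emph{J. Operator Theory}, 82, 2019. arXiv:1805.08115.

\bibitem[Bessonov and Denisov(2020)]{BD20}
R.~V. Bessonov and S.~A. Denisov. A spectral Szeg\H{o} theorem on the real line. \emph{Adv. Math.}, 359, 2020. arXiv:1711.05671.

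\bibitem[Bessonov and Denisov(2023)]{BD23}
R.~V. Bessonov and S.~A. Denisov. Szeg\H{o} condition, scattering, and vibration properties of Krein strings. \emph{Invent. Math.}, 234, 2023. arXiv:2203.07132.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Cai et~al.(2016)]{CCK}
C.~Cai, P.~Chigansky, and M.~Kleptsyna. Mixed Gaussian processes: a filtering approach. \emph{Ann. Probab.}, 44, 2016. arXiv:1208.6253.

\bibitem[Dym and McKean(1976)]{DM}
H.~Dym and H.~P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.

\bibitem[Dzhaparidze et~al.(2005)]{DZZ}
K.~Dzhaparidze, H.~van Zanten, and P.~Zareba. Representations of fractional Brownian motion using vibrating strings. \emph{Stochastic Process. Appl.}, 115, 2005.

\bibitem[Makarov and Poltoratski(2022)]{MP}
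N.~Makarov and A.~Poltoratski. Etudes for the inverse spectral problem. arXiv:2204.08395, 2022.

\bibitem[Mishura et~al.(2017)]{MRS17}
Y.~Mishura, K.~Ralchenko, and S.~Shklyar. Maximum likelihood drift estimation for Gaussian process with stationary increments. \emph{Austrian J. Statist.}, 46, 2017.

\bibitem[Mishura et~al.(2018)]{MRS18}
Y.~Mishura, K.~Ralchenko, and S.~Shklyar. Parameter estimation for Gaussian processes with application to the model with two independent fractional Brownian motions. arXiv:1808.08417, 2018.

\bibitem[Mishura et~al.(2026)]{MRY}
Y.~Mishura, K.~Ralchenko, and M.~Yakovliev. Drift parameter estimation in the double mixed fractional Brownian model via solutions of Fredholm equations with singular kernels. arXiv:2603.05244, 2026.

\bibitem[Norros et~al.(1999)]{NVV}
I.~Norros, E.~Valkeila, and J.~Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli}, 5, 1999.

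\end{thebibliography}

\end{document}
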